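# The Dimension of Feature Maps for Tsallis Kernels: A Transition at q = 3/2

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Jensen-Tsallis kernels are positive definite for $0\le q\le2$, so they have feature maps into Hilbert space. We ask how many features are needed to reproduce such a kernel within $\varepsilon$ on all pairs of distributions over $n$ letters. For $q\le1$, which includes the Jensen-Shannon kernel, a small constant error already requires $\Omega(n)$ features. For $1<q<3/2$, $\varepsilon\le1/16$ and $n\ge s:=\varepsilon^{-1/(q-1)}$, the answer is $\Theta(s\log(2+n/s))$. We treat the remaining indices at accuracy $\varepsilon=n^{-\alpha}$, with $0<\alpha<1/2$ fixed. At $q=3/2$ the answer is $\Theta(\varepsilon^{-2}\log n)$, but additive feature maps, such as Nyström features and random projections, need $\Theta(\varepsilon^{-2}\log^2n)$. For $3/2<q\le2$, additive maps need $\Theta(\varepsilon^{-2}(\log n)^{4-2q})$ features, and arbitrary maps save at most a factor $O((\log\log n)^{4-2q})$.**

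***Index Terms*—Positive definite kernels, Tsallis entropy, feature maps, dimension reduction, lower bounds.**

## I. INTRODUCTION

Martins, Aguiar, and Figueiredo [1] (see also [2]) used the Tsallis entropy to build a family of positive definite (p.d.) kernels on measures. The indices $q=0,1,2$ give the Boolean, Jensen-Shannon (JS), and linear kernels. Positive definiteness provides a feature space but no bound on its dimension. On a large alphabet, such as a vocabulary, one would like far fewer features than letters.

Explicit features for homogeneous additive kernels were introduced in [3]. For the JS divergence, $O(n^2\varepsilon^{-1}\log(n/\varepsilon))$ features are shown in [4] to give uniform error $\varepsilon$. Both constructions spend at least one feature per letter. The Johnson-Lindenstrauss lemma, whose optimal form is now known [5], [6], [7], can be applied to a net of distributions, but the matching lower bounds concern specially designed point sets. Other lower bounds apply to perturbed identity matrices [8] and to linear embeddings of sparse vectors [9]. To our knowledge, the optimal dimension has not been determined for any Tsallis kernel with $1<q<2$.

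This paper shows how far the positive definiteness result of [1] can be made finite-dimensional. We prove the following.

- For $q\le1$, no feature map of dimension $o(n)$ has error $1/512$. For $q>1$ and any fixed error, $O(\log n)$ features suffice.
- For $1<q<3/2$, $\varepsilon\le1/16$ and $n\ge s=\varepsilon^{-1/(q-1)}$, the optimal dimension is $\Theta(s\log(2+n/s))$.
- For $q\ge3/2$ and $\varepsilon=n^{-\alpha}$, with $0<\alpha<1/2$ fixed, the exponent of $1/\varepsilon$ stays at $2$, and we determine the exponent of $\log n$. At $q=3/2$, nonadditive maps beat all additive maps by a factor of order $\log n$.
- For $t\ge2$, $\eta\le t^{-24t}$ and large ambient dimension, every embedding of the $t$-sparse sign vectors that preserves inner products within $\eta$ needs $\Omega(t^4/\eta^2)$ dimensions, even if it is nonlinear. This supplies the lower bound for $q>3/2$.

The index $3/2$ arises as follows. On distributions that are uniform over $t$ letters, the kernel has size $t^{1-q}$. A random projection preserves it within $\varepsilon$ using about $\varepsilon^{-2}t^{3-2q}\log n$ dimensions. Thus diffuse distributions are the expensive ones for $q<3/2$, and concentrated ones are for $q>3/2$. At $q=3/2$, all scales cost the same.

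The main results are Theorems 14 and 15 in Section V.

## II. TSALLIS KERNELS AND FEATURE MAPS

### A. Definitions

Let $\Delta^{n-1}$ be the simplex, and let $\mathcal M_n$ be the set of measures of mass at most one on $n$ letters. In terms of the denormalized Tsallis entropy $S_q$, the weighted kernel $\tilde\varphi_q$ of [1] is

$$K_q(\mu,\nu)=S_q(\mu)+S_q(\nu)-S_q(\mu+\nu)=\sum_{i=1}^nk_q(\mu_i,\nu_i),$$

$$k_q(x,y)=\frac{(x+y)^q-x^q-y^q}{q-1}.$$

The case $q=1$ is defined by continuity, and $0^0:=0$. Note that $k_q(x,0)=0$ and $k_q(x,x)=\kappa x^q$, where $\kappa:=k_q(1,1)\in[1,2]$.

**Definition 1 (Feature dimension):** Let $d_q(n,\varepsilon)$ be the least $D$ for which some map $\Phi:\Delta^{n-1}\to\mathbb R^D$ satisfies

$$|\langle\Phi(\mu),\Phi(\nu)\rangle-K_q(\mu,\nu)|\le\varepsilon\quad\text{for all }\mu,\nu.\tag{1}$$

Let $d_q^{\rm add}(n,\varepsilon)$ be the same minimum over *additive* maps, those of the form $\Phi(\mu)=\sum_i\Phi_i(\mu_i)$.

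No regularity is required of $\Phi$ or $\Phi_i$. Coordinatewise features followed by any linear map are additive. So are Nyström and kernel PCA features, because each $K_q(\cdot,\nu)$ is additive. All our constructions work on $\mathcal M_n$, so the results also hold for the weighted kernel on that domain.

Constants in $\lesssim$, $\asymp$, $O(\cdot)$ and $C$ may depend on $q$, and on $\alpha$ when $\varepsilon=n^{-\alpha}$. Logarithms are natural unless a base is shown.

### B. Sparse Vectors

Let $\mathcal U_t$ be the set of vectors in $\{0,\pm1\}^N$ with at most $t$ nonzero entries. Its convex hull is $\{u:\|u\|_\infty\le1,\ \|u\|_1\le t\}$.

For a vector $y$ and $r\in\mathbb D:=\{1,2,4,\dots\}$, let $y^{(r)}$ keep only the entries of ranks $r,\dots,2r-1$, in order of decreasing absolute value. Cauchy condensation gives, for $p>0$,

$$\sum_{r\in\mathbb D}r\|y^{(r)}\|_\infty^p\le2\|y\|_p^p.\tag{2}$$

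**Definition 2:** A matrix $A$ with $N$ columns is *$(t,\delta)$-accurate* if $|\langle Au,Av\rangle-\langle u,v\rangle|\le\delta\|u\|_2\|v\|_2$ for all $t$-sparse $u,v$.

For $\delta\ge1$, the matrix with no rows is $(t,\delta)$-accurate. For $\delta<1$, we use two known constructions.

- **Gaussian matrices** [10, Thm. 9.2]. A matrix with $D\ge C\delta^{-2}t\log(2+N/t)$ rows and independent $\mathcal N(0,1/D)$ entries is $(t,\delta)$-accurate with probability at least $1-2^{-t-1}$.
- **DeVore matrices** [11]. For each integer $k\ge1$, there is a $(t,\delta)$-accurate matrix with $O_k(t^2/\delta^2+N^{2/k})$ rows. Take the least prime $p\ge\max(kt/\delta,N^{1/k})$. The columns are the normalized indicators of the graphs of distinct polynomials of degree less than $k$ over $\mathbb F_p$. Their pairwise inner products lie in $[0,\delta/t]$.

### C. A Multiscale Expansion

We discretize the classical integral representation of power functions [12].

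**Proposition 3:** For $1<q\le2$, there are functions $f_{tm}:[0,1]\to\mathbb R$, indexed by $t\in\mathbb D$ and integers $m\ge0$, such that

$$k_q(x,y)=\sum_{t,m}f_{tm}(x)f_{tm}(y),\qquad|f_{tm}(x)|\le C2^{-m}t^{-q/2}\min(1,tx).\tag{3}$$

*Proof:* For $q=2$, the single function $f_{10}(x)=\sqrt2\,x$ suffices. For $q<2$, put $c_q=q/\Gamma(2-q)$. Then

$$k_q(x,y)=c_q\int_0^\infty(1-e^{-\tau x})(1-e^{-\tau y})\tau^{-1-q}\,d\tau,$$

since both sides vanish on the axes and have mixed derivative $q(x+y)^{q-2}$.

Let $I_1=[0,1]$, let $I_t=[1/2,1]$ for $t\ge2$, and let $g_z(\zeta)=\int_0^ze^{-\zeta w}dw$. Splitting the integral dyadically and substituting $\tau=t\zeta$ gives

$$k_q(x,y)=c_q\sum_{t\in\mathbb D}t^{-q}\int_{I_t}g_{tx}(\zeta)g_{ty}(\zeta)\,\zeta^{1-q}d\zeta.$$

On the complex disc concentric with $I_t$ and of radius $|I_t|$, we have $|g_{tx}|\le4\min(1,tx)$. By Cauchy's estimates, a polynomial of degree less than $m$ approximates $g_{tx}$ on $I_t$ within $8\cdot2^{-m}\min(1,tx)$.

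Expand $g_{tx}$ in the orthonormal polynomials of the finite measure $\zeta^{1-q}d\zeta$ on $I_t$. Its coefficient of degree $m$ is then $O(2^{-m}\min(1,tx))$. Define $f_{tm}(x)$ as this coefficient times $c_q^{1/2}t^{-q/2}$, and apply Parseval's identity. ∎

Write $F_{tm}(\mu)=(f_{tm}(\mu_i))_{i\le n}$, so that $K_q(\mu,\nu)=\sum_{t,m}\langle F_{tm}(\mu),F_{tm}(\nu)\rangle$. By (3), for $\mu\in\mathcal M_n$,

$$F_{tm}(\mu)\in C2^{-m}t^{-q/2}\operatorname{conv}\mathcal U_t.\tag{4}$$

## III. CONSTRUCTIONS

In this section $\varepsilon\le1/2$ and $n\ge2$. It suffices to obtain error $O(\varepsilon)$, since each construction can be run with a constant multiple of $\varepsilon$.

### A. Away from the Critical Index

We distribute dimensions among scales, as is customary in the theory of widths [13].

**Proposition 4:**

(i) If $1<q<3/2$ and $s=\varepsilon^{-1/(q-1)}$, then $d_q^{\rm add}\lesssim s\log(2+n/s)$.

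(ii) If $3/2<q\le2$, then $d_q^{\rm add}\lesssim\varepsilon^{-2}\log n$.

(iii) If $3/2<q\le2$ and $\varepsilon=n^{-\alpha}$ with $\alpha>0$ fixed, then $d_q^{\rm add}\lesssim\varepsilon^{-2}(\log n)^{4-2q}$ for large $n$.

*Proof:* Fix a sufficiently small $\gamma=\gamma(q)>0$. For a parameter $\tau\ge1$, set

$$\delta_{tm}=\varepsilon2^mt^{q-1}\min(t/\tau,\tau/t)^\gamma.$$

Let $A_{tm}$ be $(t,\delta_{tm})$-accurate, and let $\Phi(\mu)=(A_{tm}F_{tm}(\mu))_{t,m}$. This map is additive. By (4) and bilinearity, its error is at most $C\sum_{t,m}4^{-m}t^{1-q}\delta_{tm}\lesssim\varepsilon$.

A component with $\delta_{tm}\ge1$ needs no rows. For any other component, a Gaussian matrix uses

$$O\big(4^{-m}\varepsilon^{-2}t^{3-2q}\max(t/\tau,\tau/t)^{2\gamma}\log(2+n/t)\big)\tag{5}$$

rows.

For (i), take $\tau=s$. Components with $t\ge s$ have $\delta_{tm}\ge1$. Since $\varepsilon^{-2}s^{3-2q}=s$, the others cost at most

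$$Cs\sum_{t\in\mathbb D,\ t<s}(t/s)^{3-2q-2\gamma}\big[\log(2+n/s)+\log(s/t)\big]\lesssim s\log(2+n/s).$$

For (ii), take $\tau=1$ and sum (5).

For (iii) with $q<2$, take $\tau=\log n$. By (5), the components with $t\ge\tau$ cost $O(\varepsilon^{-2}\tau^{4-2q})$. Only $O(\log^2n)$ components with $t<\tau$ have $\delta_{tm}<1$. For each of these, a DeVore matrix with $k=\lceil2/\alpha\rceil$ uses

$$O\big(4^{-m}\varepsilon^{-2}t^{4-2q}(\tau/t)^{2\gamma}+n^\alpha\big)$$

rows. These also sum to $O(\varepsilon^{-2}\tau^{4-2q})$. For $q=2$, apply a $(1,\varepsilon)$-accurate DeVore matrix to the single component. ∎

### B. Additive Maps at the Critical Index

Let $q=3/2$. By (4), component $(t,m)$ contributes $O(4^{-m}t^{-1/2})$ to the kernel. At a cost of $O(\varepsilon)$, we may therefore keep only the components with

$$t\le\varepsilon^{-2},\qquad2^m\le\varepsilon^{-1}.\tag{6}$$

**Proposition 5:** $d_{3/2}^{\rm add}(n,\varepsilon)\lesssim\varepsilon^{-2}\log(1/\varepsilon)\log(n/\varepsilon)$.

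*Proof:* First round each coordinate down to a multiple of $\varepsilon^2$. Integrating the mixed derivative of $k_{3/2}$ gives

$$0\le k_{3/2}(x,y)-k_{3/2}(x,y')\le3x\sqrt{y-y'}\qquad(y'\le y),$$

so rounding costs $O(\varepsilon)$. A rounded measure has at most $\varepsilon^{-2}$ atoms.

Let $D_*=\varepsilon^{-2}\log(n/\varepsilon)$. Apply to the components (6) independent Gaussian matrices $A_{tm}$ with $D_m=\lceil2^{-m}D_*\rceil$ rows. The resulting map is additive and has the stated dimension. On rounded measures, the error it introduces is

$$X(\mu,\nu)=\sum_{t,m}\big[\langle A_{tm}F_{tm}(\mu),A_{tm}F_{tm}(\nu)\rangle-\langle F_{tm}(\mu),F_{tm}(\nu)\rangle\big].$$

Fix $r\in\mathbb D$ with $r\le\varepsilon^{-2}$, and rounded $\mu,\nu\in\mathcal M_n$ with at most $2r$ and $r$ atoms, respectively. Put $h=\|\nu\|_\infty$ and $b_t=t^{-1}\sum_i\min(1,t\mu_i)^2$. Then $\sum_{t\in\mathbb D}b_t\le4$, and (3) gives

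$$\|F_{tm}(\mu)\|_2\|F_{tm}(\nu)\|_2\lesssim4^{-m}h\sqrt{rb_t}.$$

Each row of $A_{tm}$ contributes to $X$ an independent centered variable of subexponential norm $O(4^{-m}h\sqrt{rb_t}/D_m)$. The squares of these norms sum to $O(rh^2/D_*)$, and their maximum is $O(h\sqrt r/D_*)$. Bernstein's inequality [14, Thm. 2.8.1], with $\lambda=Cr\log(n/\varepsilon)$, gives

$$|X(\mu,\nu)|\lesssim h\sqrt{r\lambda/D_*}+h\sqrt r\,\lambda/D_*\lesssim\varepsilon r\|\nu\|_\infty\tag{7}$$

with probability at least $1-2e^{-\lambda}$. There are at most $(1+n\varepsilon^{-2})^{3r}$ such pairs. For large $C$, some choice of matrices therefore satisfies (7) for all of them and all $r$.

The function $X$ is symmetric, and it is additive in each argument over disjoint supports. Hence, for arbitrary rounded measures,

$$X(\mu,\nu)=\sum_rX\Big(\sum_{r'\le r}\mu^{(r')},\nu^{(r)}\Big)+\sum_rX\Big(\sum_{r'<r}\nu^{(r')},\mu^{(r)}\Big).$$

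This is $O(\varepsilon)$ by (7) and (2). ∎

### C. Nonadditive Maps at the Critical Index

Proposition 5 reserves separate dimensions for each scale. A nonlinear correction lets all scales share the same dimensions. It is modeled on the dual certificates of compressed sensing [15], and it makes the error depend only on the sparser of the two vectors.

**Proposition 6:** There are $D\lesssim\varepsilon^{-2}\log(2+N)$ and maps $\Psi_t$ from the $t$-sparse vectors of $\mathbb R^N$ to $\mathbb R^D$, for integers $1\le t\le\varepsilon^{-2}$, such that

$$|\langle\Psi_t(y),\Psi_{t'}(y')\rangle-\langle y,y'\rangle|\le5\varepsilon\sqrt{\min(t,t')}\,\|y\|_2\|y'\|_2.$$

*Proof:* By a union bound, one Gaussian matrix $A$ of the stated size is $(t,\varepsilon\sqrt t/4)$-accurate for every $t\le\varepsilon^{-2}$.

Fix $t$ and put $\|z\|_*=\|z\|_2+\|z\|_1/\sqrt t$. Sorting any $z$ into blocks of size $t$ writes it as a sum of $t$-sparse vectors whose Euclidean norms total at most $\|z\|_*$. Thus $\|z\|_2^2\le\|Az\|_2^2+\frac14\|z\|_*^2$, which implies

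$$\|z\|_*\le2\|Az\|_2+2\|z\|_1/\sqrt t.\tag{8}$$

Given a $t$-sparse $y\ne0$, let $\lambda=\varepsilon\|y\|_2$, and let $z$ minimize

$$V(z)=\tfrac12\|Az\|_2^2+\langle Ay,Az\rangle-\langle y,z\rangle+\lambda\|z\|_1.$$

The two middle terms have a sum of absolute value at most $\frac14\lambda\sqrt t\|z\|_*$. By (8),

$$V(z)\ge\tfrac12\|Az\|_2^2-\tfrac12\lambda\sqrt t\|Az\|_2+\tfrac12\lambda\|z\|_1.$$

So a minimizer exists, and $V(z)\le V(0)=0$ gives $\|Az\|_2\le\lambda\sqrt t$ and $\|z\|_1\le\lambda t/4$. Put $\hat y=y+z$. These bounds, (8), and the optimality condition yield

$$\|\hat y-y\|_2\le3\varepsilon\sqrt t\|y\|_2,\qquad\|\hat y\|_1\le2\sqrt t\|y\|_2,\qquad\|A^\top A\hat y-y\|_\infty\le\varepsilon\|y\|_2.$$

Define $\Psi_t(y)=A\hat y$ and $\Psi_t(0)=0$. For $t\le t'$, the claim follows from

$$\langle A\hat y,A\hat y'\rangle-\langle y,y'\rangle=\langle\hat y,A^\top A\hat y'-y'\rangle+\langle\hat y-y,y'\rangle.\qquad∎$$

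**Corollary 7:** $d_{3/2}(n,\varepsilon)\lesssim\varepsilon^{-2}\log(n/\varepsilon)$.

*Proof:* Concatenate the vectors $F_{tm}(\mu)$ in the range (6) into $y\in\mathbb R^N$, with $N\lesssim n\log^2(1/\varepsilon)$. By (3),

$$\|y\|_{4/3}^{4/3}\lesssim\sum_i\sum_{t\in\mathbb D}t^{-1}\min(1,t\mu_i)^{4/3}\lesssim\sum_i\mu_i\le1.$$

Define $\Phi(\mu)=\sum_{r\in\mathbb D,\,r\le\varepsilon^{-2}}\Psi_r(y^{(r)})$.

The discarded entries of $y$ are $O(\varepsilon^{3/2})$, so they form a vector of $\ell_4$ norm $O(\varepsilon)$. By Hölder's inequality, discarding them costs $O(\varepsilon)$.

Put $c_r=r^{3/4}\|y^{(r)}\|_\infty$. Then $\|y^{(r)}\|_2\le r^{-1/4}c_r$, and $\|c\|_2\le\|c\|_{4/3}\lesssim1$ by (2). Define $c'$ likewise for a second measure. Proposition 6 bounds the remaining error by

$$5\varepsilon\sum_{r,r'\in\mathbb D}\min(r/r',r'/r)^{1/4}c_rc'_{r'}\lesssim\varepsilon\|c\|_2\|c'\|_2\lesssim\varepsilon.\qquad∎$$

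## IV. EMBEDDINGS OF SPARSE SIGN VECTORS

### A. Planted Pairs

We construct a random pair of sparse vectors on which a low-dimensional embedding has a large error. Conditionally independent resampling keeps the pair marginals exact, as in entropy proofs of cases of Sidorenko's conjecture [16].

Let $\mathcal A=\{\pm e_1,\dots,\pm e_N\}$. In this section, integrals and densities refer to the uniform probability on $\mathcal A$ and its powers. Fix integers $t,t'\ge1$, a number $\beta$, and an $N\times N$ matrix $\theta$ such that

$$\frac1N\sum_i\theta_{ij}^2\le\beta^2\le1\ \text{ for all }j,\qquad t\beta^2\le\tfrac13\log N,\qquad t,t'\le N^{1/12}.\tag{9}$$

For $x,y\in\mathcal A$, write $\theta(x,y)=x^\top\theta y$ and define

$$\phi(x|y)=1+\theta(x,y)_+-\int\theta(x',y)_+\,dx'.$$

This is a probability density in $x$, and

$$\tfrac12\le\phi(x|y)\le1+|\theta(x,y)|,\qquad\int\phi(x|y)^2dx\le1+\beta^2,\qquad\phi(x|y)-\phi(x|{-y})=\theta(x,y).\tag{10}$$

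**Definition 8 (Planted pair):** Draw $y_0$ uniformly from $\mathcal A$. Given $y_0$, draw the entries of $\mathbf x=(x_1,\dots,x_t)$ independently from $\phi(\cdot|y_0)$. Given $\mathbf x$, draw the entries of $\mathbf y=(y_1,\dots,y_{t'})$ independently from the conditional law of $y_0$ given $\mathbf x$. Put $u=\sum_ax_a$ and $v=\sum_{b\ge1}y_b$. A *collision* occurs if two entries of $\mathbf x$, or two entries of $\mathbf y$, agree up to sign.

Let $w(\mathbf x,y)=\prod_a\phi(x_a|y)$. Then $\mathbf x$ has density $Z(\mathbf x)=\int w(\mathbf x,y)\,dy$, and each $y_b$ has conditional density $w/Z$.

Each pair $(x_a,y_b)$ has density $\phi(x|y)$. By (10), every matrix $E$ therefore satisfies

$$\mathbb E\,u^\top Ev=\frac{tt'}{2N^2}\sum_{i,j}\theta_{ij}E_{ij}.\tag{11}$$

Two independent draws from a density $\rho$ agree up to sign with probability at most $N^{-1}\int\rho^2$. For two entries of $\mathbf x$, this is at most $2/N$. For two entries of $\mathbf y$, we set aside the event $Z(\mathbf x)<N^{-1/3}$, whose probability is at most $N^{-1/3}$. Their collision probability is then at most $N^{-1/3}+N^{-2/3}(1+\beta^2)^t\le2N^{-1/3}$. Hence

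$$tt'\,\mathbb P(\text{collision})\le tt'(t^2+t'^2)N^{-1/3}\le2.\tag{12}$$

### B. Linear Embeddings

**Proposition 9:** Let $t\ge\log N>0$ and $t,t'\le N^{1/12}$. Suppose that an $N\times N$ matrix $E$ satisfies $|u^\top Ev|\le\eta$ on $\mathcal U_t\times\mathcal U_{t'}$. Then the average Euclidean norm of its columns is at most

$$\frac{11\,\eta\sqrt N}{t'\sqrt{t\log N}}.$$

*Proof:* Put $\beta^2=(\log N)/(3t)$. Form $\theta$ by rescaling each nonzero column of $E$ to have norm $\beta\sqrt N$. For the planted pair, $|u^\top Ev|$ is at most $\eta$ without a collision and at most $tt'\eta$ always. By (12), its mean is at most $3\eta$. Comparing with (11) gives the result, since $6\sqrt3<11$. ∎

### C. Arbitrary Embeddings

To handle nonlinear maps, we show that planted pairs have little correlation with odd functions of small Hilbert factorization norm.

**Proposition 10:** Assume (9) with $\beta=1$ and $t'=t\ge2$. Let $W(\mathbf x,\mathbf y)=\langle g(\mathbf x),h(\mathbf y)\rangle$, where $g$ and $h$ take values in a Euclidean space. Suppose that $W(\mathbf x,-\mathbf y)=-W(\mathbf x,\mathbf y)$, that $|W|\le\omega$, and that $\max\|g\|\cdot\max\|h\|\le\Lambda$. Then

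$$|\mathbb EW|\le5\omega/t^2+t^{8t}\Lambda\|\theta\|_{\rm op}/N.$$

*Proof:* Let $\mathbb E_k$ denote expectation after $y_{k+1},\dots,y_t$ have been multiplied by independent uniform signs. Then $\mathbb E_t=\mathbb E$, and $\mathbb E_0W=0$ by oddness.

Fix $k\ge1$ and put $\mathbf y'=(y_b)_{b\ne k}$. Under $\mathbb E_k$ and $\mathbb E_{k-1}$, the pair $(\mathbf x,\mathbf y')$ has the same density $Q$, and

$$\mathbb E_kW-\mathbb E_{k-1}W=\int Q(\mathbf x,\mathbf y')\,\frac{w(\mathbf x,y_k)-w(\mathbf x,-y_k)}{2Z(\mathbf x)}\,W.\tag{13}$$

Let $Q_a=\int Q\,dx_a$ and $Z_a=\int Z\,dx_a$. By (10), $Z\ge Z_a/2$. Put $M=t^5$ and $B=(2M)^t$. Call $(\mathbf x,\mathbf y')$ *good* if $Q\le BQ_a$ for every $a$, and *bad* otherwise.

*Bad pairs.* Let $\mathbf x_{-a}$ be $\mathbf x$ with $x_a$ omitted. Define a probability density $\tilde Q_a$ on pairs $(\mathbf x_{-a},\mathbf y')$ as follows. Draw $\mathbf x_{-a}$ from $Z_a$, draw the $y_b$ independently from the density $\prod_{c\ne a}\phi(x_c|\cdot)/Z_a$, and randomize the signs of those with $b>k$. Comparing factors and using (10) gives

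$$Q\le(Z/Z_a)^{2-t}\,\tilde Q_a\prod_{b\ne k}(1+|\theta(x_a,y_b)|)\le2^t\tilde Q_a\prod_{b\ne k}(1+|\theta(x_a,y_b)|).$$

Under $Q$, each factor in the product has mean at most $\iint(1+|\theta|)^2\le4$. It therefore exceeds $M$ with probability at most $4/M$. The event $\tilde Q_a>MQ_a$ has probability at most $1/M$, because $\tilde Q_a$ integrates to one.

If none of these events occurs, the pair is good. So bad pairs have probability at most $5t^2/M$, and they contribute at most $5\omega/t^3$ to (13) in absolute value.

*Good pairs.* Telescoping the products and using (10) gives

$$w(\mathbf x,y)-w(\mathbf x,-y)=\sum_a\theta(x_a,y)H_a(\mathbf x_{-a},y),\qquad H_a=\prod_{c<a}\phi(x_c|y)\prod_{c>a}\phi(x_c|{-y}).$$

Consider term $a$, and fix $\mathbf x_{-a}$ and $\mathbf y'$. The integrand is

$$\theta(x_a,y_k)\Big\langle\mathbf 1_{\rm good}\frac Q{2Z}\,g,\ H_ah\Big\rangle.$$

The first vector depends only on $x_a$ and has norm at most $B(Q_a/Z_a)\max\|g\|$. The second depends only on $y_k$. The kernel $\theta(x,y)$ has operator norm $\|\theta\|_{\rm op}/N$ on $L_2(\mathcal A)$, and the same holds for vector-valued functions. So the integral over $(x_a,y_k)$ has absolute value at most

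$$\frac{\|\theta\|_{\rm op}}N\,B\Lambda\,\frac{Q_a}{Z_a}\,\|H_a(\mathbf x_{-a},\cdot)\|_{L_2}.$$

Now $\int Q_a\,d\mathbf y'=Z_a$. Also $\int\|H_a\|_{L_2}\,d\mathbf x_{-a}\le2^{t/2}$, by (10) and Cauchy-Schwarz. Good pairs thus contribute at most $t2^{t/2}B\Lambda\|\theta\|_{\rm op}/N$.

Sum over $k$, and use $t^22^{t/2}B\le t^{8t}$. ∎

**Proposition 11:** Let $t\ge2$, $N\ge\max(e^{3t},t^{12})$, and $0<\eta\le t^{-24t}$. Suppose that $f:\mathcal U_t\to\mathbb R^D$ satisfies

$$|\langle f(u),f(v)\rangle-\langle u,v\rangle|\le\eta\quad\text{for all }u,v\in\mathcal U_t.\tag{14}$$

Then $D\ge\min(N/8,\ 10^{-5}t^4/\eta^2)$.

*Proof:* Replacing $f(u)$ by $(f(u)-f(-u))/2$ preserves (14), so we may assume that $f$ is odd. Suppose that $D\le N/8$.

*The linear part has a large error.* Let $G$ be the Gram matrix of $f(e_1),\dots,f(e_N)$, let $E=G-I$, and let $P$ be the orthogonal projection onto the range of $G$. Since $\operatorname{tr}P\le D$, the set $J=\{j:P_{jj}\le2D/N\}$ has at least $N/2$ elements.

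Let $\theta$ be $NP/\sqrt{2D}$ with the columns outside $J$ set to zero. Column $j$ of $P$ has squared norm $P_{jj}$, so (9) holds with $\beta=1$ and $t'=t$. Also $\|\theta\|_{\rm op}/N\le1/\sqrt{2D}$. For $j\in J$, we have $\sum_iP_{ij}E_{ij}=G_{jj}-P_{jj}\ge1/2$. By (11),

$$\mathbb E\,u^\top Ev\ge\frac{t^2}{8\sqrt{2D}}.\tag{15}$$

*The nonlinear part cannot cancel this error.* Put $\ell(\mathbf x)=\sum_af(x_a)$. Let $\tilde f(\mathbf x)=f(\sum_ax_a)$ if $\mathbf x$ has no collision, and let $\tilde f(\mathbf x)=\ell(\mathbf x)$ otherwise. Put $r=\tilde f-\ell$. Expanding the squares with (14) gives

$$\|r\|^2\le(t+1)^2\eta\le4t^2\eta,\qquad\|\ell\|^2,\ \|\tilde f\|^2\le4t^2.$$

Consider

$$W=\langle\tilde f(\mathbf x),\tilde f(\mathbf y)\rangle-\langle\ell(\mathbf x),\ell(\mathbf y)\rangle.$$

This is odd in $\mathbf y$. Both inner products are within $t^2\eta$ of $\langle u,v\rangle$, so $|W|\le2t^2\eta$. Moreover, $W=\langle g(\mathbf x),h(\mathbf y)\rangle$ for

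$$g=(\eta^{-1/4}r,\ \eta^{1/4}\ell),\qquad h=(\eta^{1/4}\tilde f,\ \eta^{-1/4}r).$$

Proposition 10 applies with $\Lambda=8t^2\sqrt\eta$. Since $t^{8t}\sqrt\eta\le2^{-8}$, it gives

$$|\mathbb EW|\le10\eta+\frac{t^2}{16\sqrt{2D}}.$$

Finally,

$$u^\top Ev=\big[\langle\tilde f(\mathbf x),\tilde f(\mathbf y)\rangle-\langle u,v\rangle\big]-W.$$

The bracket has mean at most $3\eta$, by (14) and (12). Together with (15), this gives $t^2/(16\sqrt{2D})\le13\eta$, which proves the claim. ∎

When $N\le\eta^{-O(1)}$, Proposition 11 is matched up to a constant by a DeVore matrix or the identity. In that range, applying the perturbed identity bound [8] to disjointly supported vectors gives at most order $t^2/\eta^2$.

## V. THE DIMENSION OF TSALLIS KERNELS

### A. Lower Bounds

For $q\le3/2$, we start with a standard volume argument.

**Proposition 12:** Let $0\le q\le2$, and let $t$ be an integer with $1\le t\le n/16$. If $\varepsilon\le t^{1-q}/16$, then $d_q(n,\varepsilon)\ge(t/8)\log\lfloor n/t\rfloor$.

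*Proof:* Let $b=\lfloor n/t\rfloor\ge16$. A word in $\{1,\dots,b\}^t$ agrees in more than $t/2$ positions with at most $2^tb^{t/2}$ words. Greedy selection therefore gives at least $b^{t/4}$ words that pairwise agree in at most $t/2$ positions.

Identify each word with the uniform distribution on its $t$ position-symbol pairs. Then $K_q/(\kappa t^{1-q})$ is the fraction of agreeing positions.

For $\Phi$ satisfying (1), divide the Gram matrix of these distributions by $\kappa t^{1-q}$. Its rows lie in a space of dimension at most $D$. In the maximum norm, they have length at most $17/16$ and pairwise distance at least $3/8$. Comparing volumes gives $b^{t/4}\le7^D$. ∎

**Proposition 13:** Fix $3/2\le q\le2$ and $0<\alpha<1/2$, and let $\varepsilon=n^{-\alpha}$. For large $n$,

$$d_q\gtrsim\varepsilon^{-2}\Big(\frac{\log n}{\log\log n}\Big)^{4-2q},\qquad d_q^{\rm add}\gtrsim\varepsilon^{-2}(\log n)^{4-2q},\qquad d_{3/2}^{\rm add}\gtrsim\varepsilon^{-2}\log^2n.$$

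*Proof:* We first pass from distributions to sign vectors. Choose disjoint pairs of letters $\{i^+,i^-\}$ and one spare letter, and assign a mass $z_i$ to pair $i$.

Let $u$ have entries in $\{0,\pm1\}$, with $\sum_iz_i|u_i|\le1$. Define $p^u$ to put mass $z_i$ on $i^+$ if $u_i=1$, mass $z_i$ on $i^-$ if $u_i=-1$, and the remaining mass on the spare letter. Given $\Phi$ satisfying (1), let

$$f(u)=\frac{\Phi(p^u)-\Phi(p^{-u})}{\sqrt{2\kappa}}.$$

In the four kernel values that approximate $\langle f(u),f(v)\rangle$, the spare letter cancels. We obtain

$$\Big|\langle f(u),f(v)\rangle-\sum_iz_i^qu_iv_i\Big|\le2\varepsilon.\tag{16}$$

If $\Phi$ is additive, then also $f(u)=\sum_iu_if(e_i)$.

*Arbitrary maps.* Use $N=\lfloor(n-1)/2\rfloor$ pairs, each of mass $1/t$, where

$$t=\Big\lfloor\frac{\alpha\log n}{50\log\log n}\Big\rfloor.$$

Then $t^{q/2}f$ satisfies (14) with $\eta=2\varepsilon t^q$. Since $t^{24t}\le n^{\alpha/2}$, Proposition 11 applies for large $n$. It gives $D\gtrsim\min(n,\varepsilon^{-2}t^{4-2q})$. The second term is the smaller because $\alpha<1/2$.

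*Additive maps.* Let $L=1$ if $q>3/2$, and let $L=\lfloor\frac1{10}\log_2(1/\varepsilon)\rfloor$ if $q=3/2$. Use $L$ groups of $N=\lfloor(n-1)/(2L)\rfloor$ pairs. The pairs in group $l\in\{0,\dots,L-1\}$ have mass $1/t_l$, where $t_l=2^l\lceil\log n\rceil$. For large $n$,

$$\log N\le t_l\le N^{1/12},\qquad2\varepsilon t_l^q\le1/2.$$

Let $G=I+E$ be the Gram matrix of all the vectors $z_i^{-q/2}f(e_i)$. By (16), its diagonal entries are at least $1/2$.

For $l\le l'$, apply Proposition 9 to block $(l,l')$ of $E$, with $t=t_l$, $t'=t_{l'}$ and $\eta=2\varepsilon(t_lt_{l'})^{q/2}$. The average column norm of this block is

$$O\Big(\varepsilon\sqrt{N/\log n}\ \,t_l^{(q-1)/2}\,t_{l'}^{(q-2)/2}\Big).$$

For $q=3/2$, the last two factors have product $2^{-(l'-l)/4}$, which is summable over $l\le l'$.

For $j$ in group $l'$, let $\sigma_j$ be the sum of the norms of column $j$ in the blocks $(l,l')$ with $l\le l'$. For either choice of $L$, the average of the $\sigma_j$ is at most

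$$\sigma:=C\varepsilon\sqrt N(\log n)^{q-2}.$$

The set $J=\{j:\sigma_j\le2\sigma\}$ has at least $LN/2$ elements. By symmetry of $E$, we have $\|E_{JJ}\|_F^2\le8|J|\sigma^2$. Consequently,

$$D\ge\frac{(\operatorname{tr}G_{JJ})^2}{\|G_{JJ}\|_F^2}\ge\frac{|J|}{8+64\sigma^2}\gtrsim L\,\varepsilon^{-2}(\log n)^{4-2q},$$

where the last step uses $\sigma\to\infty$. This gives both additive bounds. ∎

### B. Main Results

**Theorem 14:**

(i) If $0\le q\le1$, $n\ge16$ and $\varepsilon\le n^{1-q}/512$, then $d_q(n,\varepsilon)\gtrsim n$.

(ii) If $1<q<3/2$, $\varepsilon\le1/16$ and $n\ge s:=\varepsilon^{-1/(q-1)}$, then

$$d_q(n,\varepsilon)\asymp d_q^{\rm add}(n,\varepsilon)\asymp s\log(2+n/s).$$

(iii) If $1<q\le2$ and $\varepsilon\le1/16$ are fixed, both dimensions are $\Theta_{q,\varepsilon}(\log n)$ as $n\to\infty$.

*Proof:* The lower bounds follow from Proposition 12, with $t=\lfloor n/16\rfloor$, $t=\lfloor(16\varepsilon)^{-1/(q-1)}\rfloor$ and $t=1$, respectively. The upper bounds are Propositions 4 and 5. ∎

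**Theorem 15:** Fix $0<\alpha<1/2$, let $\varepsilon=n^{-\alpha}$, and let $n\to\infty$. At the critical index,

$$d_{3/2}\asymp\varepsilon^{-2}\log n,\qquad d_{3/2}^{\rm add}\asymp\varepsilon^{-2}\log^2n.$$

For fixed $3/2<q\le2$,

$$\varepsilon^{-2}\Big(\frac{\log n}{\log\log n}\Big)^{4-2q}\lesssim d_q\le d_q^{\rm add}\asymp\varepsilon^{-2}(\log n)^{4-2q}.$$

*Proof:* The lower bound on $d_{3/2}$ is Proposition 12 with $t=\lfloor(16\varepsilon)^{-2}\rfloor$. The other lower bounds are Proposition 13. The upper bounds are Corollary 7, Proposition 5, and Proposition 4(iii). ∎

## VI. CONCLUSION

The Tsallis kernels are p.d. throughout $[0,2]$, but the dimension of their approximate feature spaces changes at two indices. Logarithmically many features suffice at every fixed accuracy exactly when $q>1$. For $\varepsilon=n^{-\alpha}$ with $0<\alpha<\min(q-1,1/2)$, the exponent of $1/\varepsilon$ is $\max\{1/(q-1),2\}$. In this regime, $q=3/2$ is the only index at which restricting to additive maps costs a power of $\log n$.

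Two questions remain open. For $3/2<q<2$, our bounds for arbitrary maps differ by a factor $(\log\log n)^{4-2q}$. For $q\ge3/2$, we have not determined the exact joint dependence on $n$ and $\varepsilon$ when the alphabet is superpolynomial in $1/\varepsilon$.
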